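# Free Error Exponents in Outlier Hypothesis Testing: A Z-Channel Formula and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the guarantees of Zhou, Wei and Hero (2022) for outlier hypothesis testing can be improved. Among $M$ sequences over a finite alphabet $\mathcal X$, at most $T<M/2$ are outliers, each with its own unknown distribution. Their test guarantees one exponent $\lambda$ for misclassification and false alarm, in the worst case over distributions. We determine the tradeoff for unequal exponents, which they left open, and then study how large these exponents can be at no cost in false reject performance.

For $T\ge2$, the false alarm exponent can be multiplied by $T\log(M/T)/\log(M-T)$ without lowering the false reject exponent under any distributions. The exact limit is given by a Z-channel when $M-2T\ge2\log M$.

For fixed $\lambda$ and $M\to\infty$, with $T$ and $T-t$ proportional to $M$, we also treat the misclassification exponent under $t$ outliers. If $t/(M-T)$ has a limit below $1-e^{-\lambda}$, this exponent can be raised to order $M/\log M$, with a sharp constant. If the limit is above $1-e^{-\lambda}$, the best possible order is $1+M/(|\mathcal X|+\log M)$.

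## I. Introduction

Outlier hypothesis testing, formulated by Li, Nitinawarat and Veeravalli [1], asks which of $M$ observed sequences do not follow the nominal distribution shared by the majority. None of the distributions is known. Zhou, Wei and Hero [2], [3] allowed up to $T$ outliers with distinct distributions, and included a reject decision stating that there is no outlier. Their test has misclassification and false alarm exponents at least $\lambda$ under all distributions. They also characterized the best false reject performance under this requirement, which is Gutman's generalized Neyman-Pearson criterion [4].

Their converse limits the false reject probability only. It leaves open whether the same false reject performance is compatible with much smaller probabilities for the other errors. The tradeoff among all three exponents is posed as an open problem in [2, Section III-C]. We solve this problem and show that, when $T$ is proportional to $M$, the single-threshold test falls short by a factor of order $M/\log M$.

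### A. Main Contributions

First, we give the exact tradeoff when a separate worst-case exponent is prescribed for each number $t$ of true outliers (Theorem 1). This step uses standard arguments.

Second, we study the largest exponents compatible with a false reject probability that vanishes wherever [2] guarantees it does (Theorem 2 and Corollary 1). A Z-channel gives the answer exactly under an explicit condition on $(M,T)$, and asymptotically when $T$ and $T-t$ are proportional to $M$. For fixed $\lambda$ and the choice $T=\lceil M/2-1\rceil$ of [2], the best false alarm exponent is
$$\Big(\frac{\log2}{2}+o(1)\Big)\frac{\lambda M}{\log M}.$$
The test of [2] achieves at most $35\lambda$ for large $M$.

Third, we require the optimal false reject exponent under every tuple of distributions. The false alarm gain survives in full (Theorem 3). The misclassification gain has a phase transition as $M\to\infty$, beyond which its order depends on the alphabet size (Theorem 4).

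### B. Related Works

The closest works are [2], [3], whose scoring function comes from [1]. Diao, Wang and Zhou [5] lower bound all three exponents for a low-complexity test. Other recent work treats sequential tests [6], continuous observations [7] and a growing number of sequences [8]. To our knowledge, none of these determines the exponents studied here.

The proof of Theorem 1 follows Gutman [4]. Exponent constraints that vary with the true distribution appear in Levitan and Merhav [9]. Our Lemma 2 is a joint range statement for two $f$-divergences in the sense of [10]. Z-channels are known to be extremal in the related comparison of a uniform input with a capacity-achieving input [11], [12].

## II. Problem Formulation and Test Design

### A. Problem Formulation

Fix $1\le T<M/2$ and a finite alphabet with $|\mathcal X|\ge2$, and put $k:=M-T$. Logarithms are natural and $h$ is the binary entropy. For $M$-tuples of distributions, write $D(\mathbf Q\|\mathbf P):=\sum_iD(Q_i\|P_i)$. Under the law $\mathbf P^n$, the $M$ sequences are independent and the $i$-th consists of $n$ i.i.d. samples from $P_i$.

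For $B\subseteq[M]$ with $|B|\le T$, let $\mathcal H_B$ be the set of tuples of full-support distributions in which all $P_j$, $j\notin B$, equal some $P_{\rm N}$, and $P_i\ne P_{\rm N}$ for $i\in B$. Put $\mathcal P_t:=\bigcup_{|B|=t}\mathcal H_B$.

A test $\phi=\{\phi_n\}$, possibly randomized, outputs a set of size at most $T$. The output $\emptyset$ is the reject decision. For $\mathbf P\in\mathcal H_B$, define
$$\beta_n(\mathbf P):=\mathbf P^n\{\phi_n\notin\{B,\emptyset\}\},\qquad \zeta_n(\mathbf P):=\mathbf P^n\{\phi_n=\emptyset\}.$$
For $B\neq\emptyset$ these are the misclassification and false reject probabilities. For $B=\emptyset$, $\beta_n$ is the false alarm probability. The worst-case exponent under $t$ outliers is
$$E_t(\phi):=\inf_{\mathbf P\in\mathcal P_t}\liminf_{n\to\infty}-\frac1n\log\beta_n(\mathbf P).$$
The generalized Neyman-Pearson criterion is $\min_{0\le t\le T}E_t(\phi)\ge\lambda$.

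### B. A Multi-Threshold Test

The *score* of a set $S\subseteq[M]$ is
$$J_S(\mathbf Q):=\min_U\sum_{i\in S}D(Q_i\|U).$$
The minimizer is the average of the $Q_i$, $i\in S$. The score is continuous and convex in $\mathbf Q$, and nondecreasing in $S$.

Fix positive thresholds $\boldsymbol\lambda=(\lambda_0,\dots,\lambda_T)$. Call $B$ *plausible* for $\mathbf Q$ if $J_{B^c}(\mathbf Q)\le\lambda_{|B|}$. Our test computes the tuple $\hat{\mathbf Q}$ of empirical distributions and outputs
$$\Phi_n:=\begin{cases}B&\text{if $B$ is the only plausible set},\\ \emptyset&\text{if at least two sets are plausible},\\ \text{any element of }\arg\min_{|B|=T}J_{B^c}(\hat{\mathbf Q})&\text{if no set is plausible}.\end{cases}\tag{1}$$
It rejects on the compact set $\mathcal R(\boldsymbol\lambda)$ of tuples for which $\emptyset$ is plausible or at least two sets are plausible.

### C. Discussions

Let $\mathrm{GD}(\mathbf Q)$ be the second smallest of the scores $J_S(\mathbf Q)$ with $|S|=k$, counted with multiplicity. Define
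$$g_t(\mathbf Q):=\min_{|S|=M-t}J_S(\mathbf Q),\qquad \mathrm{LD}(\lambda,\mathbf P):=\min_{\mathrm{GD}(\mathbf Q)\le\lambda}D(\mathbf Q\|\mathbf P).$$
A set with more than $k$ elements has at least two $k$-subsets, so
$$\mathrm{GD}\le g_t\qquad\text{for }t<T.\tag{2}$$
Hence GD and LD agree with the quantities of the same names in [2]. If all thresholds equal $\lambda$, then (1) rejects exactly when $\mathrm{GD}(\hat{\mathbf Q})\le\lambda$. This is the test of [2], except that the latter also rejects when the smallest score is tied.

The criterion has a limitation that matters for reading our results. If $\mathbf P\in\mathcal P_t$ with $t<T$, then $\mathrm{GD}(\mathbf P)=0$, and every test with $E_T>0$ has $\zeta_n(\mathbf P)\to1$ (Appendix A). False reject guarantees, here and in [2], therefore concern $\mathcal P_T$. With fewer outliers, what a test can control is how rarely it announces a wrong set. This is what $E_t$ measures.

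## III. Main Results

### A. Preliminaries

We assume $0<\lambda<kh(1/k)$. For larger $\lambda$, no $\mathbf P\in\mathcal P_T$ has $\mathrm{GD}(\mathbf P)>\lambda$.

For $0\le t<T$ we define two *free exponents*. Each is the supremum of $E_t(\phi)$ over tests that meet the generalized Neyman-Pearson criterion at level $\lambda$ and one further requirement.

- For $\mu_t(\lambda)$, we require $\zeta_n(\mathbf P)\to0$ for every $\mathbf P\in\mathcal P_T$ with $\mathrm{GD}(\mathbf P)>\lambda$.
- For $\mu_t^{\rm LD}(\lambda)$, we require $\liminf-\frac1n\log\zeta_n(\mathbf P)\ge\mathrm{LD}(\lambda,\mathbf P)$ for every $\mathbf P\in\mathcal P_T$.

The second requirement implies the first, and the guarantee of [2] corresponds to the first inequality in $\lambda\le\mu_t^{\rm LD}\le\mu_t$.

For two distributions $A,R$, put
$$I_\theta(A,R):=\min_U\{\theta D(A\|U)+(1-\theta)D(R\|U)\}.$$
This is the mutual information of the channel with rows $A,R$ and input distribution $(\theta,1-\theta)$. It is concave in $\theta$. For the Z-channel $A=\mathrm{Bern}(\delta)$, $R=\mathrm{Bern}(0)$, it equals
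$$z_\theta(\delta):=h(\theta\delta)-\theta h(\delta)=\delta\theta\log\frac1\theta+\sum_{j\ge2}\frac{(\theta-\theta^j)\delta^j}{j(j-1)}.\tag{3}$$
Let $\delta_\lambda\in(0,1)$ be the unique solution of $kz_{1/k}(\delta)=\lambda$, and define
$$Z_t(\lambda):=(M-t)\min_{a\in\{T-t,\,T\}}z_{a/(M-t)}(\delta_\lambda).$$

Our results for large $M$ use the regime
$$\lambda\text{ fixed},\qquad M\to\infty,\qquad T/M\to\sigma\in(0,\tfrac12],\qquad t/M\to\tau\in[0,\sigma).\tag{4}$$
The alphabet may vary with $M$. The limit in $n$ is always taken first.

### B. The Exponent Tradeoff

**Theorem 1.** *Let $F(\boldsymbol\lambda,\mathbf P):=\min_{\mathbf Q\in\mathcal R(\boldsymbol\lambda)}D(\mathbf Q\|\mathbf P)$. For $0\le t\le T$ and $\mathbf P\in\mathcal P_t$, the test (1) satisfies*
$$\beta_n(\mathbf P)\le(n+1)^{M|\mathcal X|}e^{-n\max\{\lambda_t,\lambda_T\}},\qquad \zeta_n(\mathbf P)\le(n+1)^{M|\mathcal X|}e^{-nF(\boldsymbol\lambda,\mathbf P)}.$$
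*Conversely, a test with $E_t\ge\lambda_t$ for all $t$ has $\limsup-\frac1n\log\zeta_n(\mathbf P)\le F(\boldsymbol\lambda,\mathbf P)$ for every such $\mathbf P$.*

The proof is in Appendix A. In particular, with misclassification exponent $\lambda$ and false alarm exponent $\nu$, the optimal false reject exponent is
$$\min\Big\{\mathrm{LD}(\lambda,\mathbf P),\ \min_{J_{[M]}(\mathbf Q)\le\nu}D(\mathbf Q\|\mathbf P)\Big\}.$$
This is the tradeoff asked for in [2]. We next study when the added constraints cost nothing for all $\mathbf P$ simultaneously.

### C. Vanishing False Reject Probability

**Theorem 2.** *For $0\le t<T$,*
$$\mu_t(\lambda)=\inf\{g_t(\mathbf P):\mathbf P\in\mathcal P_T,\ \mathrm{GD}(\mathbf P)>\lambda\},\tag{5}$$
*and the test (1) approaches these values for all $t$ at once. Moreover:*

1. *If $t\le T-2$, then $\mu_t(\lambda)\ge Z_t(\lambda)$. Equality holds if $T\log(k/T)\ge\log k$.*
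2. *If $t=T-1$, then $\lambda\le\mu_t(\lambda)\le\frac{k}{k-1}\lambda$.*

The proof is in Appendix B. We make three remarks.

First, the condition for equality holds whenever $M-2T\ge2\log M$. The answer then does not depend on the alphabet.

Second, by (3), $z_\theta(\delta)/(\theta\log\frac1\theta)$ is strictly increasing in $\theta$. For $T\ge2$ this gives
$$Z_0(\lambda)>\frac{T\log(M/T)}{\log(M-T)}\,\lambda,\tag{6}$$
and the ratio of the two sides tends to one as $\lambda\to0$. The factor exceeds $8$ for $(M,T)=(101,50)$ and $55$ for $(1001,500)$. For $T=1$, in contrast, the false alarm guarantee of [3] can be improved by a factor of at most $(M-1)/(M-2)$.

Third, the gain is compatible with the second-order results of [2]. Take $\lambda_{T-1}=\lambda_T=\lambda+O(n^{-1/2})$ and fixed $\lambda_t<Z_t(\lambda)$ for $t\le T-2$. Appendix B shows that $g_t(\mathbf P)\ge Z_t(\lambda)$ for every $\mathbf P\in\mathcal P_T$ with $\mathrm{GD}(\mathbf P)\ge\lambda$. Under such $\mathbf P$, the added thresholds change the decision with exponentially small probability.

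The next result includes $T=\lceil M/2-1\rceil$.

**Corollary 1.** *In the regime (4),*
$$\mu_t(\lambda)\sim Z_t(\lambda)\sim\frac{\lambda M}{\log M}\min_{s\in\{\sigma-\tau,\,\sigma\}}s\log\frac{1-\tau}{s}.$$
*The test of [2] has $E_t\le35\lambda$ for all large $M$.*

The proof is in Appendix C.

### D. Large Deviations

**Theorem 3.** *For all $M$, $T$, $\mathcal X$ and $\lambda$ as above, $\mu_0^{\rm LD}(\lambda)=\mu_0(\lambda)$.*

The proof is in Appendix D. Thus every false alarm exponent below $\mu_0(\lambda)$, including the right side of (6), leaves all false reject exponents intact. Any exponent above $\mu_0(\lambda)$ prevents the false reject probability from vanishing under some $\mathbf P$ with $\mathrm{LD}(\lambda,\mathbf P)>0$.

For misclassification, the two free exponents can differ greatly.

**Theorem 4.** *In the regime (4), put $\tau^*:=(1-\sigma)(1-e^{-\lambda})$.*

1. *If $\tau<\tau^*$, or if $|\mathcal X|=o(\log M)$, then $\mu_t^{\rm LD}(\lambda)\sim\mu_t(\lambda)$.*
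2. *If $\tau>\tau^*$, then, with constants depending only on $(\lambda,\sigma,\tau)$,*
$$\mu_t^{\rm LD}(\lambda)=\Theta\Big(1+\frac{M}{|\mathcal X|+\log M}\Big).$$

The proof is in Appendix E. For $T=\lceil M/2-1\rceil$ and $|\mathcal X|\ge M$, the free exponent drops from order $M/\log M$ to order one as $2t/M$ crosses $1-e^{-\lambda}$. Beyond that point, the guarantee of [2] is optimal up to a constant factor.

The drop requires distinct anomalous distributions. If the exponent LD is demanded only for tuples whose outliers share one distribution, then $(1-o(1))Z_t(\lambda)$ is achievable throughout (4), on every alphabet (Appendix E).

## IV. Conclusion

We characterized the exponent tradeoff for outlier hypothesis testing under worst-case constraints and quantified how much of it is free. Two questions remain open. One is a closed form for (5) at finite $M$ when $T\log(k/T)<\log k$. The other is the critical case $\tau=\tau^*$ on large alphabets.

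## Appendix A: Proof of Theorem 1

The method of types bounds the probability of $\{\hat{\mathbf Q}\in\mathcal A\}$ by $(n+1)^{M|\mathcal X|}\exp(-n\inf_{\mathbf Q\in\mathcal A}D(\mathbf Q\|\mathbf P))$. This gives the bound on $\zeta_n$.

Let $\mathbf P\in\mathcal H_B$ with $|B|=t$. If $J_{B^c}(\hat{\mathbf Q})\le\lambda_t$, the test outputs $B$ or $\emptyset$. If $t<T$ and $J_{B^c}(\hat{\mathbf Q})\le\lambda_T$, it rejects by (2). Since $D(\mathbf Q\|\mathbf P)\ge J_{B^c}(\mathbf Q)$, the bound on $\beta_n$ follows.

For the converse we use the usual change of measure. If $\mathbf P$ has full support and $\mathbf Q^n(\mathcal E_n)$ is bounded away from zero along a subsequence, the law of large numbers gives, along that subsequence,
$$\mathbf P^n(\mathcal E_n)\ge e^{-nD(\mathbf Q\|\mathbf P)-o(n)}.\tag{7}$$
Since $\inf_{\mathbf P\in\mathcal H_C}D(\mathbf Q\|\mathbf P)=J_{C^c}(\mathbf Q)$, we obtain the following.

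**Lemma 1.** *If $B\ne\emptyset$ and $\mathbf Q^n\{\phi_n=B\}\not\to0$, then $E_{|C|}(\phi)\le J_{C^c}(\mathbf Q)$ for every $C\ne B$ with $|C|\le T$.*

Let $\mathbf Q^{(u)}$ be obtained by mixing each entry of $\mathbf Q$ with the uniform distribution, the latter having weight $u$. By convexity, $J_S(\mathbf Q^{(u)})\le(1-u)J_S(\mathbf Q)$.

Take $\mathbf Q\in\mathcal R(\boldsymbol\lambda)$ and $u>0$. For every nonempty $B$, some $C\ne B$ has $J_{C^c}(\mathbf Q^{(u)})<\lambda_{|C|}$. By Lemma 1, the test rejects under $\mathbf Q^{(u)}$ with probability tending to one. Apply (7) and let $u\to0$. ∎

If $\mathbf P\in\mathcal P_t$ with $t<T$, two $k$-sets have score zero. Lemma 1 with $\mathbf Q=\mathbf P$ then shows that $E_T>0$ forces $\zeta_n(\mathbf P)\to1$, as claimed in Section II-C.

## Appendix B: Proof of Theorem 2

### 1) The variational formula

A test allowed in the definition of $\mu_t$ decides correctly, with probability tending to one, under each $\mathbf P$ in (5). Lemma 1 gives $E_t\le g_t(\mathbf P)$.

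Conversely, the infimum in (5) is at least $\lambda$ by (2). Set $\lambda_T=\lambda$ and choose each other $\lambda_t$ below the corresponding infimum. Every $\mathbf P$ in (5) then lies outside the compact set $\mathcal R(\boldsymbol\lambda)$, so $F(\boldsymbol\lambda,\mathbf P)>0$. Theorem 1 completes the proof of (5).

By continuity and the perturbation $\mathbf P^{(u)}$, tuples without full support may also be used to bound (5) from above.

### 2) Extremality of the Z-channel

**Lemma 2.** *Let $0<\theta_1\le\theta_2<1$ and $0<\delta<1$. If $I_{\theta_1}(A,R)\ge z_{\theta_1}(\delta)$, then $I_{\theta_2}(A,R)\ge z_{\theta_2}(\delta)$.*

*Proof.* The hypothesis forces $A\ne R$. Work on the union of their supports, and put $U_\theta:=\theta A+(1-\theta)R$ and
$$\Gamma(\theta):=-\frac{d^2}{d\theta^2}I_\theta(A,R)=\sum_x\frac{(A(x)-R(x))^2}{U_\theta(x)}.$$
By Cauchy-Schwarz, as in the Cramér-Rao bound, $1/\Gamma(\theta)$ is the minimum of $\mathrm{Var}_{U_\theta}f$ over functions with $\mathbb E_Af-\mathbb E_Rf=1$. For these functions,
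$$\mathrm{Var}_{U_\theta}f=\theta(1-\theta)+\theta\,\mathrm{Var}_Af+(1-\theta)\mathrm{Var}_Rf.$$
Therefore
$$\frac1{\theta\Gamma(\theta)}+\theta=1+\min_f\Big\{\mathrm{Var}_Af+\frac{1-\theta}\theta\mathrm{Var}_Rf\Big\}$$
is nonincreasing in $\theta$. For the Z-channel, the left side is the constant $1/\delta$.

It follows that $\Delta(\theta):=I_\theta(A,R)-z_\theta(\delta)$ is convex on $[0,\theta_0]$ and concave on $[\theta_0,1]$ for some $\theta_0\in[0,1]$. Also $\Delta(0)=\Delta(1)=0$. If $\theta_1<\theta_0$, convexity gives $\Delta\ge0$ on $[\theta_1,\theta_0]$. In either case, concavity gives $\Delta\ge0$ on $[\max\{\theta_0,\theta_1\},1]$. ∎

### 3) The lower bound

Let $|B|=T$, $t\le T-2$ and $|S|=M-t$. Put $a:=|S\cap B|$ and $\theta:=a/(M-t)$. Then $T-t\le a\le T$, and $\theta\ge1/k$ because $(T-t-1)(k-1)\ge1$. Concavity in $\theta$ gives
$$(M-t)z_\theta(\delta_\lambda)\ge Z_t(\lambda).\tag{8}$$
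If $Q_j=R$ for all $j\in S\setminus B$, sharing these terms equally among the $a$ other indices gives
$$J_S(\mathbf Q)\ge\frac{M-t}{a}\sum_{i\in S\cap B}I_\theta(Q_i,R).\tag{9}$$

Now let $\mathbf P\in\mathcal H_B$ with $\mathrm{GD}(\mathbf P)\ge\lambda$. Since $B^c$ has score zero, every other $k$-set has score at least $\lambda$. In particular, $kI_{1/k}(P_i,P_{\rm N})\ge\lambda$ for each $i\in B$. Lemma 2, (8) and (9) give $g_t(\mathbf P)\ge Z_t(\lambda)$.

### 4) The upper bounds

Suppose $T\log(k/T)\ge\log k$. Take $P_{\rm N}=\mathrm{Bern}(0)$, and let every outlier be $\mathrm{Bern}(\delta)$ with $\delta>\delta_\lambda$. A $k$-set containing $l$ outliers has score $kz_{l/k}(\delta)$.

Each term of (3) is at least as large at $\theta=T/k$ as at $\theta=1/k$. For the first term this is the assumption. For the others, write $\theta-\theta^j=\theta(1-\theta)(1+\dots+\theta^{j-2})$ and use $1\le T\le k-1$.

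By concavity, $\mathrm{GD}(\mathbf P)=kz_{1/k}(\delta)>\lambda$. As $\delta\downarrow\delta_\lambda$, we have $g_t(\mathbf P)\to Z_t(\lambda)$. This proves part 1.

For part 2, take $P_{\rm N}=\mathrm{Bern}(p)$ and let every outlier be $\mathrm{Bern}(1-p)$. Then $I_\theta$ is concave and symmetric about $1/2$, so $\mathrm{GD}=kI_{1/k}$. This takes every value in $(0,kh(1/k))$. Concavity also makes $I_\theta/(1-\theta)$ nondecreasing, so
$$g_{T-1}\le(k+1)I_{1/(k+1)}\le\frac k{k-1}\mathrm{GD}.$$
Let $\mathrm{GD}\downarrow\lambda$. ∎

## Appendix C: Proof of Corollary 1

The sum in (3) lies in $[0,\theta\delta^2]$. Thus $\delta_\lambda\sim\lambda/\log M$, which gives the asymptotics of $Z_t$. By Theorem 2, only an upper bound on $\mu_t$ is needed.

Put $w:=\lceil\sqrt M\rceil$ and $\delta:=(1+1/M)\delta_\lambda$. Take $P_{\rm N}=\mathrm{Bern}(0)$, with $T-w$ outliers equal to $\mathrm{Bern}(\delta)$ and $w$ outliers equal to $\mathrm{Bern}(1)$. For large $M$,
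$$(T-w)\log\frac k{T-w}\ge\frac{(T-w)w}k\ge\log k.$$
The comparison in Appendix B therefore shows that every $k$-set containing outliers of the first kind only has score above $\lambda$. A $k$-set containing a $\mathrm{Bern}(1)$ entry has score at least $-\log(\delta+w/k)$, which tends to infinity. Hence $\mathrm{GD}(\mathbf P)>\lambda$.

Take a set $S$ of size $M-t$ with $a\in\{T-t,T\}$ outliers, and put $\theta=a/(M-t)$. Using $U=\mathrm{Bern}(\theta\delta)$ in the definition of the score gives
$$J_S(\mathbf P)\le(M-t)z_\theta(\delta)+w\log\frac1{\theta\delta}.$$
The last term is $o(M/\log M)$, so $\mu_t\le(1+o(1))Z_t$.

For the test of [2], divide $[M]$ into three groups of size at most $\lceil M/3\rceil$. Let $\mathbf Q$ assign them the Bernoulli parameters $\frac12-v$, $\frac12$ and $\frac12+v$, where $v^2=13\lambda/M$. In any $k$-set, at least $M/6-1$ parameters differ from the average by at least $v/2$. Pinsker's inequality and $D\le\chi^2$ give, for large $M$,
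$$\min_{|S|=k}J_S(\mathbf Q)\ge\Big(\frac M6-1\Big)\frac{v^2}2>\lambda,\qquad J_{[M]}(\mathbf Q)\le8v^2\lceil M/3\rceil<35\lambda.$$
An arbitrarily small perturbation removes all ties, because differences of scores are nonzero analytic functions on full-support tuples. Under the perturbed tuple, the test outputs one nonempty set with probability tending to one. Lemma 1 gives $E_t\le35\lambda$. ∎

## Appendix D: Proof of Theorem 3

Call $\nu>0$ *harmless for $t$* if
$$g_t(\mathbf Q)\le\nu\quad\Longrightarrow\quad D(\mathbf Q\|\mathbf P)\ge\mathrm{LD}(\lambda,\mathbf P)\ \text{ for all }\mathbf P\in\mathcal P_T.$$
By (2), $\lambda$ is harmless for every $t<T$. If $\lambda_T=\lambda$ and all other thresholds are harmless, then $F(\boldsymbol\lambda,\mathbf P)=\mathrm{LD}(\lambda,\mathbf P)$ on $\mathcal P_T$. By Theorem 1, every harmless $\nu$ is therefore a lower bound on $\mu_t^{\rm LD}$.

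Let $\nu<\mu_0(\lambda)$, $J_{[M]}(\mathbf Q)\le\nu$, and $\mathbf P\in\mathcal H_B$ with $|B|=T$. Form $\mathbf Q'$ by replacing the entries $Q_j$, $j\notin B$, with their average. By convexity, this increases neither $J_{[M]}$ nor the divergence from $\mathbf P$.

The tuple $\mathbf Q'$ lies in the closure of $\mathcal H_B$. If $\mathrm{GD}(\mathbf Q')>\lambda$, a nearby tuple in $\mathcal H_B$ would contradict (5). Hence $\mathrm{GD}(\mathbf Q')\le\lambda$, and
$$\mathrm{LD}(\lambda,\mathbf P)\le D(\mathbf Q'\|\mathbf P)\le D(\mathbf Q\|\mathbf P).$$
Thus $\nu$ is harmless for $t=0$. ∎

## Appendix E: Proof of Theorem 4

Throughout, $M$ is large. All estimates are uniform in the alphabet and the distributions.

### 1) Achievability

We use the following fact. If distributions satisfy $A\ge(1-\xi)V$ pointwise, with $0\le\xi<1$, then for every $P$,
$$D(V\|P)\le\frac{D(A\|P)+h(\xi)}{1-\xi}.\tag{10}$$
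To see this, write $A=(1-\xi)V+\xi V'$. Then $(1-\xi)D(V\|P)+\xi D(V'\|P)=D(A\|P)+I_\xi(V',V)$, and $I_\xi\le h(\xi)$.

Fix $0<\epsilon<\lambda/2$ and $\nu\le Z_t(\lambda-2\epsilon)$. Let $\mathbf P\in\mathcal H_B$ with $|B|=T$, and let $J_S(\mathbf Q)\le\nu$ with $|S|=M-t$. Averaging as in Appendix D, we may assume $Q_j=R$ for all $j\in S\setminus B$. There are at least $k-t$ such indices. Put
$$d:=D(R\|P_{\rm N}),\qquad W:=\sum_{j\in S}D(Q_j\|P_j).$$
To show that $\nu$ is harmless, it suffices to prove $\mathrm{LD}(\lambda,\mathbf P)\le W$.

Define $a$ and $\theta$ as in Appendix B. By (9), Corollary 1 and (8), at least two indices $i\in S\cap B$ satisfy
$$I_\theta(Q_i,R)\le\frac a{a-1}\cdot\frac{\nu}{M-t}<\frac{Z_t(\lambda-\epsilon)}{M-t}\le z_\theta(\delta_{\lambda-\epsilon}).$$
Of two such indices, let $i$ be the one with the smaller $D(Q_i\|P_i)$. Put $A:=Q_i$, and let $\xi$ be the total variation distance between $A$ and $R$. Then
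$$W\ge2D(A\|P_i)+(k-t)d,\qquad kI_{1/k}(A,R)<\lambda-\epsilon,\qquad \xi=O\big((\log M)^{-1/2}\big).\tag{11}$$
The second claim follows from Lemma 2. The third follows from Pinsker's inequality, $I_\theta\ge2\theta(1-\theta)\xi^2$, since $\theta$ stays bounded away from $0$ and $1$.

Put $R_\eta:=(1-\eta)R+\eta P_{\rm N}$. For any distribution $A'$, consider the tuple with $R_\eta$ on all of $B^c$, with $A'$ at $i$, and with $P_j$ elsewhere. The set $B^c$ has score zero, and exchanging one of its elements for $i$ gives score $kI_{1/k}(A',R_\eta)$. By convexity of the divergence,
$$kI_{1/k}(A',R_\eta)\le\lambda\quad\Longrightarrow\quad\mathrm{LD}(\lambda,\mathbf P)\le D(A'\|P_i)+k(1-\eta)d.\tag{12}$$

**Case 1: $d\le d_0$,** where the constant $d_0>0$ is chosen below. Take $A'=A$ and $\eta=t/k$. The contribution of a symbol $x$ to $kI_{1/k}(A,R)$, as a function of $y=R(x)$, has derivative
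$$(k-1)\log\frac{ky}{A(x)+(k-1)y}\in\Big[-\frac{A(x)}y,\ 1\Big].$$
Let $v\le\sqrt{d/2}$ be the total variation distance between $R$ and $P_{\rm N}$. Integrating the derivative gives
$$kI_{1/k}(A,R_\eta)-kI_{1/k}(A,R)\le v+\sum_{x:R(x)>R_\eta(x)}A(x)\log\frac{R(x)}{R_\eta(x)}\le\frac{2v+\xi}{1-\eta}.$$
The last step uses $A\le R+(A-R)_+$, $R/R_\eta\le1/(1-\eta)$ and $\log y\le y-1$.

Since $1-\eta$ is bounded away from zero, the right side is at most $\epsilon$ for a suitable $d_0=d_0(\epsilon,\sigma,\tau)$. Now (11) and (12) give $\mathrm{LD}\le W$.

**Case 2: $d>d_0$ and $\tau<\tau^*$.** Fix $\eta$ with $\tau/(1-\sigma)<\eta<1-e^{-\lambda}$, and take $A'=\min\{A,R\}/(1-\xi)$. Then
$$kI_{1/k}(A',R_\eta)\le D(A'\|R_\eta)\le-\log\big((1-\xi)(1-\eta)\big)\le\lambda.$$
By (10) and (12),
$$\mathrm{LD}\le2D(A\|P_i)+2\log2+k(1-\eta)d.$$
This is at most $W$ by (11), because $(k\eta-t)d_0\to\infty$.

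**Case 3: $d>d_0$ and $\nu\le cM/|\mathcal X|$,** where $c$ is defined as follows. Choose $\omega\in(0,1)$ with $(1-\omega)^2(1-\tau)>1-\sigma$. Then choose $\rho>0$ with
$$3\rho\le\omega/2,\qquad h(3\rho)\le\omega(\sigma-\tau)d_0/4,$$
and put $c:=\omega\rho^3/2$.

Let $U$ be the average of the $Q_j$ over $S$. Since $|S|>M/2$, Markov's inequality shows that at least $(1-\omega)|S|$ indices in $S$ satisfy $D(Q_j\|U)\le\rho^3/|\mathcal X|$. Call them good.

The set $H:=\{x:U(x)\ge\rho/|\mathcal X|\}$ has $U(H)\ge1-\rho$. For good $j$, the inequality $\sum_x(\sqrt{Q_j(x)}-\sqrt{U(x)})^2\le D(Q_j\|U)$ gives $Q_j\ge(1-\rho)^2U$ on $H$. Thus $V:=U(\cdot\,|H)$ satisfies
$$Q_j\ge(1-3\rho)V\quad\text{for every good }j.\tag{13}$$

Select the $k+1$ good indices with the smallest $D(Q_j\|P_j)$. By the choice of $\omega$, their divergences sum to at most $(1-\omega)W$. The tuple with $V$ at these indices and $P_j$ elsewhere has $\mathrm{GD}=0$. By (10),
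$$\mathrm{LD}\le\frac{(1-\omega)W+Mh(3\rho)}{1-3\rho}\le W.$$
The last step uses $W\ge(k-t)d_0\ge(\sigma-\tau)Md_0/2$.

**Combining the cases.** Cases 1 and 2 show that $Z_t(\lambda-2\epsilon)$ is harmless when $\tau<\tau^*$. Cases 1 and 3 show that $\min\{Z_t(\lambda-2\epsilon),cM/|\mathcal X|\}$ is harmless for every $\tau$. Letting $\epsilon\to0$ after $M\to\infty$ proves part 1. Taking $\epsilon=\lambda/4$ and using $\mu_t^{\rm LD}\ge\lambda$ proves the lower bound in part 2.

If the outliers of $\mathbf P$ share one distribution, we may also average the $Q_i$ over $S\cap B$, so that they all equal $A$. Then $V=\min\{A,R\}/(1-\xi)$ satisfies (13) for every $j\in S$, and Case 3 needs no condition on $|\mathcal X|$. This proves the remark after Theorem 4.

### 2) Converse

Let $\tau>\tau^*$. If $|\mathcal X|\le\log M$, Corollary 1 gives the required upper bound. Otherwise put $K:=\min\{|\mathcal X|-1,T\}$, which tends to infinity. We construct a tuple with a small score on which no admissible test can afford to reject, and deduce $\mu_t^{\rm LD}=O(T/K)$.

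Choose $\epsilon\in(0,1)$ with $1-\tau/(1-\sigma)<e^{-\lambda}-5\epsilon$. Define the constants
$$L:=1/\epsilon,\qquad r:=\lceil2\lambda\rceil,\qquad\gamma:=e^{-4L-4},\qquad b:=\lceil2r/(\gamma\epsilon)\rceil.$$

**The construction.** Fix $B$ with $|B|=T$. There are sets $Y_i\subseteq[K]$, $i\in B$, each of size at most $b$, such that any family of at least $\epsilon k/r$ of them leaves fewer than $\gamma K$ symbols uncovered. This is the standard random construction of a disperser: if each $Y_i$ consists of $b$ independent uniform draws, the failure probability is at most
$$2^{T+K}(1-\gamma)^{b\epsilon k/r}\le4^ke^{-2k}<1.$$

Identify $[K]\cup\{*\}$ with a subset of $\mathcal X$. Define $\mathbf P$ by
$$P_{\rm N}(x)=e^{-L}/K\ \ (x\in[K]),\qquad P_{\rm N}(*)=1-e^{-L},\qquad P_i=\mathrm{Unif}([K]\setminus Y_i)\ \ (i\in B).$$
Obtain $\mathbf Q$ from $\mathbf P$ by changing $k-t+1$ nominal entries to $\mathrm{Unif}([K])$. Let $S^+$ consist of these indices together with $B$, so that $|S^+|=M-t+1$. Since $K\ge2b$,
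$$D(\mathbf Q\|\mathbf P)=(k-t+1)L,\qquad J_{S^+}(\mathbf Q)\le T\log\frac K{K-b}\le\frac{2bT}K.\tag{14}$$

**Claim: $\mathrm{LD}(\lambda,\mathbf P)>D(\mathbf Q\|\mathbf P)$.** Let $\mathrm{GD}(\mathbf Q')\le\lambda$ and $D(\mathbf Q'\|\mathbf P)<\infty$. Some $k$-set $S$ with $l:=|S\cap B|\ge1$ has $J_S(\mathbf Q')\le\lambda$. Let $V$ be the average of the $Q'_j$ over $S$. Each $Q'_i$, $i\in B$, is supported on $[K]\setminus Y_i$, so
$$\sum_{i\in S\cap B}-\log V([K]\setminus Y_i)\le\lambda.\tag{15}$$
Also $P_i\le e^{L+1}P_{\rm N}$. By convexity and data processing, every nonempty $\mathcal E\subseteq[K]$ satisfies
$$\frac{D(\mathbf Q'\|\mathbf P)}k\ge D(V\|P_{\rm N})-\frac{l(L+1)}k\ge V(\mathcal E)\log\frac1{P_{\rm N}(\mathcal E)}-\log2-\frac{l(L+1)}k.\tag{16}$$

If $l\le2\epsilon k$, take $\mathcal E=[K]$. By (15), $V(\mathcal E)\ge e^{-\lambda}$. The right side of (16) is then at least
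$$e^{-\lambda}L-5=L(e^{-\lambda}-5\epsilon)>L(k-t+1)/k.$$

If $l>2\epsilon k$, divide $S\cap B$ into $r$ groups, each of size at least $\epsilon k/r$. By (15), one group satisfies $\sum_i\big(1-V([K]\setminus Y_i)\big)\le\lambda/r\le1/2$. Let $\mathcal E$ be the set of symbols in $[K]$ that this group leaves uncovered. Then $V(\mathcal E)\ge1/2$ and $P_{\rm N}(\mathcal E)\le\gamma$. The right side of (16) is at least $L+1-\log2$, which also exceeds $L(k-t+1)/k$. This proves the claim.

**Passing to full support.** The function $\mathrm{LD}(\lambda,\cdot)$ is lower semicontinuous, being the minimum of a jointly lower semicontinuous function over a fixed compact set. For small $u>0$, we therefore have $\mathbf P^{(u)}\in\mathcal P_T$ and
$$D(\mathbf Q^{(u)}\|\mathbf P^{(u)})\le D(\mathbf Q\|\mathbf P)<\mathrm{LD}(\lambda,\mathbf P^{(u)}).$$
By (7), any test allowed in the definition of $\mu_t^{\rm LD}$ rejects under $\mathbf Q^{(u)}$ with probability tending to zero. It must then output some nonempty set $B'$ with probability not tending to zero.

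Choose $S\subset S^+$ of size $M-t$ with $S^c\ne B'$. Lemma 1 and (14) give
$$E_t\le J_S(\mathbf Q^{(u)})\le\frac{2bT}K=O\Big(1+\frac M{|\mathcal X|+\log M}\Big).\qquad∎$$

## References

[1] Y. Li, S. Nitinawarat and V. V. Veeravalli, "Universal outlier hypothesis testing," *IEEE Trans. Inf. Theory*, 2014.

[2] L. Zhou, Y. Wei and A. Hero, "Asymptotics for outlier hypothesis testing," arXiv:2201.09200.

[3] L. Zhou, Y. Wei and A. Hero, "Second-order asymptotically optimal outlier hypothesis testing," arXiv:2009.03505.

[4] M. Gutman, "Asymptotically optimal classification for multiple tests with empirically observed statistics," *IEEE Trans. Inf. Theory*, 1989.

[5] J. Diao, J. Wang and L. Zhou, "Exponentially consistent low complexity tests for outlier hypothesis testing with distribution uncertainty," arXiv:2505.00558.

[6] J. Diao and L. Zhou, "Sequential outlier hypothesis testing under universality constraints," arXiv:2404.14221.

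[7] L. Zhu and L. Zhou, "Exponentially consistent low-complexity outlier hypothesis testing for continuous sequences," arXiv:2601.19248.

[8] B. C. Geiger, T. Koch, J. Mihaljević and M. Toller, "Universal outlier hypothesis testing via mean- and median-based tests," arXiv:2601.00712.

[9] E. Levitan and N. Merhav, "A competitive Neyman-Pearson approach to universal hypothesis testing with applications," *IEEE Trans. Inf. Theory*, 2002.

[10] P. Harremoës and I. Vajda, "On pairs of $f$-divergences and their joint range," *IEEE Trans. Inf. Theory*, 2011.

[11] E. E. Majani and H. Rumsey, "Two results on binary-input discrete memoryless channels," *Proc. IEEE ISIT*, 1991.

[12] N. Shulman and M. Feder, "The uniform distribution as a universal prior," *IEEE Trans. Inf. Theory*, 2004.
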